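\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Synaptic Balance in Random Lattice Networks]{Synaptic Balance in Random Lattice Networks: Global Order Begins in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

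\begin{abstract}
Stochastic balancing rescales one neuron at a time so as to equalize the $L_p$ costs of its incoming and outgoing weights. In a finite network, the weights and the accumulated scaling factors, or gains, are known to converge. We determine what survives when the network becomes infinitely large. We consider locally connected periodic architectures in dimension $d\ge2$, feedforward or recurrent, under a natural connectivity condition, on the infinite lattice or on a torus. The initial weights are independent and drawn from a class that contains the Gaussian, Laplace, and log-normal laws, with no restriction on the variance. First, the weights converge to a balanced state that does not depend on the random schedule. The mean square error at time $t$, measured on $|w|^{p/2}$, is at most $t^{-1+o(1)}$, uniformly in the size of the network. Second, the gains of the infinite network converge in probability to finite positive limits if and only if $d\ge3$. In that case, their logarithms have finite moments of all orders, and the average of these logarithms over a box of side $r$ has variance $r^{2-d+o(1)}$. For $d=2$, the absolute logarithm of every gain tends to infinity in probability. The main difficulty is that the linearized balance equations have coefficients that are neither bounded above nor bounded below, and that are produced by the balancing itself.
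\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A network of ReLU neurons, or more generally of homogeneous (BiLU) neurons, computes the same function after the incoming weights of a neuron are multiplied by $\lambda>0$ and its outgoing weights are divided by $\lambda$. To balance a neuron is to choose the $\lambda$ that makes the costs of these two sets of weights equal. Baldi, Alexos, Domingo, and Rahmansetayesh \cite{BADR} study what happens when the neurons of a finite network are balanced in random order. The weights converge to a unique balanced state, and the product $\Lambda_i(t)$ of the factors applied to neuron $i$ converges to a finite positive limit. Since the rule is local, these authors propose it as a source of global order in brains and in neuromorphic hardware.

Such systems are very large and mostly locally wired, so the proposal calls for statements that are uniform in the size of the network. The factors $\Lambda_i$ matter here as much as the weights. Scaling multiplies the activity of neuron $i$ by $\Lambda_i$, and a physical neuron has a limited dynamic range. We call $\Lambda_i$ the \emph{gain} of the neuron.

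\medskip\noindent
{\bf Basic Example:} Take a chain of neurons that joins one input unit to one output unit through independent Gaussian weights $w_1,\dots,w_n$. After balancing, every weight has magnitude equal to the geometric mean of the $|w_k|$, and therefore
\[
\log\Lambda_j=\frac jn\sum_{k=1}^n\log|w_k|-\sum_{k=1}^j\log|w_k| .
\]
This is a random walk bridge. The balanced weights are perfectly ordered, but the activity in the middle of the chain has been multiplied or divided by a factor exponential in $\sqrt n$. In a wider network, parallel paths may hold the gains together. For very weak disorder one can formally linearize the balance equations. The variance of $\log(\Lambda_i/\Lambda_j)$ then becomes an effective resistance, as in least squares synchronization on grids \cite{AMMSS}, and on a lattice this is bounded exactly when $d\ge3$. The linearization is only a heuristic, and for Gaussian weights there is no small parameter to justify it.

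\medskip
Convergence of balancing in finite networks has been studied in \cite{SGGJ,SHOG,Saul,BADR,LNV}. The operation coincides with Osborne's matrix balancing step \cite{Osb}, for which polynomial and near-linear running times are known \cite{ORY,AP,CAD}. Those bounds control the remaining imbalance. They do not give a size-independent bound on the distance to the balanced state, and in the worst case there is none (Section \ref{sec:disc}). For the related scaling problem on dense random matrices, the factors concentrate because each row averages many entries \cite{Landa,DLP}. No such averaging is available with a bounded number of synapses per neuron.

Mathematically, the closest work is in stochastic homogenization, where $\log\Lambda$ would be called a corrector. Bounding correctors through their sensitivity to the disorder goes back to \cite{NS,GO}. Uniformly elliptic nonlinear equations are treated in \cite{AS,FN}, and linear equations with a prescribed degeneracy in \cite{AD,GQ}. Clozeau and Gloria \cite{CG} allow polynomial growth when the linearized coefficients are bounded below, and they single out degeneracy that depends on the solution as an obstacle. In the balancing problem the cost of a synapse is an exponential function of the difference of two log-gains. It grows faster than any polynomial in one direction and flattens in the other, and the linearized coefficients are the unknown balanced costs. None of these results applies.

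Here we answer the following questions for periodic lattice architectures with independent random weights and no boundary. Does an infinite network reach a balanced state? Does the time needed grow with the size of the network? Do the gains converge? Does it matter whether the network is feedforward or recurrent, or how strong the disorder is? Under the assumptions of Section \ref{sec:frame}, the weights converge in every dimension $d\ge2$, in a time that is independent of the size. Whether the gains converge depends on the dimension alone (Theorem \ref{thm:main}).

The proof has three parts. A doubly stochastic matrix built from the linearized equations bounds all the moments of the balanced costs. Conservation of flow and a renormalization argument then confine the very weak synapses to small islands. Finally, an approximate conservation law carries the static estimates over to the algorithm.

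\section{General Framework}\label{sec:frame}

\subsection{Architectures and Weights}

\begin{definition}[Periodic Architecture]
The neurons are the elements of $\Z^d\times\{1,\dots,n\}$. The first component is the \emph{position} and the second is the \emph{type}. A synapse $e$ runs from a neuron $e^-$ to a different neuron $e^+$. The set of synapses is invariant under translations and has finitely many orbits, also called types. We require that:
\begin{enumerate}
\item the network is connected when directions are ignored;
\item from each neuron, directed paths lead to neurons of every type.
\end{enumerate}
The \emph{network of size $N$} is obtained by reducing positions modulo $N$, where $N$ exceeds twice the length of every synapse. We write $N=\infty$ for the infinite network.
\end{definition}

\begin{remark}
The bulk of a deep, locally connected, feedforward network whose layers are two-dimensional sheets with $n$ channels is an example with $d=3$. A locally connected recurrent sheet of any finite thickness is an example with $d=2$. All the neurons are hidden and the weights are not shared. Biases, if present, are scaled with their neuron but are not counted in the cost.
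\end{remark}

Fix $p>0$. The cost of a weight $w$ is $|w|^p$. Signs are preserved by scaling and play no role.

\begin{definition}[Admissible Weights]
The initial weights are admissible if $\xi_e=\log|w_e|^p$ has the form $\xi_e=h_e(Z_e)$, where the $Z_e$ are independent standard Gaussians, the $C^1$ function $h_e$ depends only on the type of $e$,
\begin{equation}\label{eq:h}
0<h_e'(z)\le \bar h(z):=C\,(1+\max(-z,0)),
\end{equation}
and the law of $\xi_e$ has finite Fisher information.
\end{definition}

Log-normal weights are admissible, with $h_e$ affine. Centered Gaussian and Laplace weights are also admissible: for them $h_e'(z)\sim p|z|$ as $z\to-\infty$ and $h_e'(z)\to0$ as $z\to+\infty$. The Fisher information is used only for lower bounds on the fluctuations. All the other results also hold for centered uniform weights, which satisfy \eqref{eq:h}.

\subsection{Stochastic Balancing and the Main Theorem}

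Let $x_i=p\log\Lambda_i$ and $\nabla x_e=x_{e^+}-x_{e^-}$. After scaling, the cost of synapse $e$ and the incoming and outgoing costs of neuron $i$ are
\[
f_e=\exp(\xi_e+\nabla x_e),\qquad A_i=\sum_{e^+=i}f_e,\qquad B_i=\sum_{e^-=i}f_e .
\]

\begin{definition}[Stochastic Balancing]
Start from $x(0)=0$. Each neuron has an independent Poisson clock of rate one. When the clock of $i$ rings, $x_i$ is increased by $\frac12\log(B_i/A_i)$, so that $A_i$ and $B_i$ both become $\sqrt{A_iB_i}$.
\end{definition}

Time thus counts the mean number of updates per neuron. The process is well defined for $N=\infty$ (Proposition \ref{prop:local}). We couple all sizes by giving the network of size $N$ the weights and clocks of a fundamental domain centered at the origin.

\begin{theorem}[Local and Global Order]\label{thm:main}
Consider stochastic balancing in a periodic architecture of dimension $d\ge2$ with admissible weights. Let $\delta>0$ and $1\le q<\infty$. The constants below do not depend on $N\le\infty$.
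\begin{enumerate}
\item[(a)] Every weight converges almost surely to a non-zero limit $w_e^*$. The limit is balanced, is a rescaling of the initial weights, and does not depend on the clocks. For $t\ge1$,
\[
\E\big(|w_e(t)|^{p/2}-|w_e^*|^{p/2}\big)^2\le C_\delta\,t^{-1+\delta}.
\]
As $N\to\infty$, $w_e^*$ converges in probability to its value in the infinite network. In particular, $M_{ij}=\lim_t\Lambda_i(t)/\Lambda_j(t)$ exists for all $i$ and $j$.
\item[(b)] If $d\ge3$, then $\E|\log M_{ij}|^q\le C_q$ for all $i$ and $j$. In the infinite network, $\Lambda_i(t)$ converges in probability to a limit $\Lambda_i$ that does not depend on the clocks, and $\E|\log\Lambda_i|^q<\infty$. The average of $\log\Lambda_i$ over a box of radius $r\ge1$ has variance between $c\,r^{2-d}$ and $C_\delta\,r^{2-d+\delta}$.
\item[(c)] If $d=2$, and the positions of $i$ and $j$ are at distance $r\ge2$, then for all $\lambda>0$
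\[
\PP(|\log M_{ij}|\le\lambda)\le \frac{C\lambda}{\sqrt{\log r}},\qquad \E|\log M_{ij}|^q\le C_{q,\delta}\,r^\delta .
\]
In the infinite network, $|\log\Lambda_i(t)|\to\infty$ in probability for every $i$.
\end{enumerate}
\end{theorem}

\subsection{Notation}

Constants may depend on the architecture, the weight laws, $p$, and the exponents $q$ and $\delta$. Distances between positions are in the maximum norm. We write $Q_r(y)$ for the box of radius $r$ around $y$, and also for its set of neurons. We write $S_r(y)$ for the set of synapses with both ends in this box, and we omit $y$ when $y=0$. Let $\rho_0\ge1$ bound the length of the synapses. Fix $\rho\ge\rho_0$ such that any two neurons of $Q_{\rho_0}$ are joined by an undirected path in $S_\rho$. For each $e$, fix a directed path $\gamma_e$ that begins with $e$ and ends at a translate of $e^-$, with the same shape for all synapses of a given type.

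A \emph{flow} is a real function $\theta$ on the synapses. Its Euclidean norm is $|\theta|$, and its divergence is defined by $\theta\cdot\nabla v=v\cdot\dv\theta$. Thus $\dv f=A-B$. For a stationary random field $F$ on the neurons or on the synapses, $\av F$ is the sum of $\E F$ over one representative of each type. For stationary fields, $\av{\theta\,\nabla v}=\av{v\dv\theta}$.

Let $\|X\|_q=(\E|X|^q)^{1/q}$. For random variables indexed by a scale $r\ge1$, or a time $t\ge1$, we write
\[
X\prec s\quad\text{if}\quad\|X\|_q\le C_{q,\delta}\,r^\delta s\quad\text{for all $q<\infty$ and $\delta>0$.}
\]
H\"older's and Markov's inequalities, used with a large $q$, give three rules.
\begin{itemize}
\item[(R1)] A product of two variables that are $\prec1$ is $\prec1$. So is the maximum of $Cr^C$ variables that are uniformly $\prec1$.
\item[(R2)] If $X_r\prec1$, then $\sup_{r\in\mathbb N}r^{-\delta}|X_r|$ has bounded moments. Hence $X_R\prec1$ for any random integer $R\ge1$ with $\|R\|_q\le C_q\,r$ for all $q$.
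\item[(R3)] If $X\prec1$, $G\ge0$, and $\|G\|_2\le Cr^C$, then $\E|X|G\le r^\delta\,\E G+Cr^{-10}$.
\end{itemize}
Four standard results, (T1)--(T4), are stated in the Appendix.

\section{Sensitivity of the Balanced State}\label{sec:sens}

In Sections \ref{sec:sens}--\ref{sec:gains}, $N$ is finite. Following $N$ successive translates of $\gamma_e$ gives a closed directed walk, so the network is strongly connected. The total cost $\sum_ef_e$ is therefore coercive and has a positive definite Hessian on $\{\sum_ix_i=0\}$. Let $x^*$ be its minimizer there, and let
\[
b_e=\exp(\xi_e+\nabla x^*_e)
\]
be the balanced costs. Then $\dv b=0$. The fields $x^*$ and $b$ are stationary, and they are smooth functions of $\xi$.

\subsection{Linearization}

We use the language of electrical networks \cite{LP}, with conductances $b$. Let $P$ be the orthogonal projection onto the flows of the form $\sqrt b\,\nabla v$, and let $Y\theta=\sqrt b\,P(\theta/\sqrt b)$. Then $Y\theta$ is the unique flow of the form $b\nabla v$ that has the same divergence as $\theta$. A flow of this form is acyclic, so its entries are bounded by half the $\ell^1$ norm of its divergence.

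Differentiating $\dv b=0$ gives $\sqrt b\,\nabla dx^*=-P(\sqrt b\,d\xi)$. Hence, for a fixed flow $\theta$,
\begin{equation}\label{eq:der}
\frac{\partial(\theta\cdot\nabla x^*)}{\partial\xi_e}=-(Y\theta)_e,\qquad
\frac{\partial\sqrt{b_e}}{\partial\xi_{e'}}=\frac12(I-P)_{ee'}\sqrt{b_{e'}} .
\end{equation}
In particular, $x^*$ is Lipschitz in $\xi$, and $b_e$ is nondecreasing in $Z_e$. Define
\[
K_{ee'}=\big(P_{ee'}\big)^2+\big((I-P)_{ee'}\big)^2 .
\]
This matrix is symmetric, and its row sums are $P_{ee}+(1-P_{ee})=1$. By Jensen's inequality, every stationary field $G\ge0$ satisfies
\begin{equation}\label{eq:K}
\av{(KG)^q}\le\av{G^q},\qquad q\ge1 .
\end{equation}
This holds however degenerate the conductances are.

\subsection{Moments of the Balanced Costs}

\begin{proposition}\label{prop:mom}
We have $\|b_e\|_q\le C_q$ for every $q<\infty$. Moreover, $|\E\log b_e|\le C$ and $\E b_e\ge c>0$.
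\end{proposition}

\begin{proof}
Minimality gives $\sum_eb_e\le\sum_e\exp\xi_e$, and \eqref{eq:h} gives $\xi_e\le C(1+|Z_e|)$. So $\av b\le C$, and all the moments of $b_e$ are finite for each $N$. To make them uniform in $N$ we use the entropy method \cite{Led}. Let $q\ge2$. By (T1) and \eqref{eq:der},
\[
\Ent(b_e^q)\le\frac{q^2}2\,\E\Big[b_e^{q-1}\sum_{e'}K_{ee'}\,b_{e'}\,\bar h(Z_{e'})^2\Big].
\]
Sum over the types, and apply H\"older's inequality and \eqref{eq:K}:
\[
\sum_{\rm types}\Ent(b_e^q)\le\frac{q^2}2\av{b^q}^{1-1/q}\av{b^q\,\bar h(Z)^{2q}}^{1/q}\le C_q\av{b^q}.
\]
The last step holds because $b_e$ is nondecreasing in $Z_e$ and $\bar h$ is nonincreasing, so the two factors are negatively correlated given the other $Z_{e'}$.

Choose the type that maximizes $m=\E b_e^q$. Then $\Ent(b_e^q)\le C_q\,m$. On the other hand, Jensen's inequality for $\log b_e^{1-q}$, under the probability measure with density $b_e^q/m$, gives
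\[
\Ent(b_e^q)\ge\frac m{q-1}\log\frac m{(\E b_e)^q}.
\]
Since $\E b_e\le C$, it follows that $m\le C_q$.

By stationarity, the sum of $\E\nabla x^*$ along $\gamma_e$ is zero. So the sum of $\E\log b$ along $\gamma_e$ equals the sum of $\E\xi$. Each of its terms is bounded above, and therefore each is also bounded below. Finally, $\E b_e\ge\exp\E\log b_e$.
\end{proof}

\subsection{Concentration}

Write $h'$ for the field $h_e'(Z_e)$. Let $\Gamma_r$ be the supremum of $|h'\sqrt b\,\Pi g|$ over $\Pi\in\{P,I-P\}$ and over the unit vectors $g$ supported in $S_r$. Let $V_e=(Z_e,\sqrt{b_e})\in\R^2$.

\begin{proposition}\label{prop:conc}
We have $\Gamma_r\prec1$. If $\Psi$ is a $1$-Lipschitz function of $(V_e)_{e\in S_r(y)}$ for the Euclidean norm, then $\Psi-\E\Psi\prec1$, with constants that do not depend on $\Psi$.
\end{proposition}

\begin{proof}
Let $G=b\,h'^2\,\one\{b\,h'^2>r^\delta\}$. We have $|\Pi g|\le1$, and $(\Pi g)_{e'}^2\le\sum_{e\in S_r}K_{ee'}$ by the Cauchy--Schwarz inequality. Hence
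\[
\Gamma_r^2\le r^\delta+\sum_{e\in S_r}(KG)_e .
\]
By \eqref{eq:K}, the $q$-norm of the sum is at most $Cr^d\av{G^q}^{1/q}$. This is bounded, because $b\,h'^2$ has bounded moments of all orders. Thus $\Gamma_r\prec1$. For the second claim take $y=0$. By \eqref{eq:der}, the gradient of $\Psi$ with respect to $Z$ has norm at most $1+\Gamma_r$, and (T2) applies.
\end{proof}

\section{Weak Synapses}\label{sec:weak}

We now need lower bounds on the conductances. In a feedforward network, making a synapse very weak costs nothing, and the bounds obtained so far do not exclude walls of weak synapses that cut the network into pieces. We first exclude such walls at one large scale, and then at all larger scales.

\subsection{Directed Cuts}

\begin{definition}[Central Cut]
A set $U$ of neurons in $Q_k$ is \emph{closed} if no synapse of $S_k$ leaves it. Let $\partial U$ be the set of synapses of $S_k$ that enter $U$. We call $\partial U$ a \emph{central cut} if $U$ is closed and $\partial U$ meets $S_\rho$.
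\end{definition}

\begin{proposition}\label{prop:cut}
There is $c>0$ such that, for all large $k$ and all $N\ge10k$, with probability at least $3/4$ every central cut satisfies $\sum_{e\in\partial U}b_e\ge c\,k^{d-1}$.
\end{proposition}

\begin{proof}
\emph{Step 1: $\partial U$ has at most $Ck^{d-1}$ synapses in $S_{3k/4}$.} Let $e\in S_{3k/4}$, and let $\gamma_e$ end at $e^-+s$. If $s=0$, a directed path in $Q_k$ leads from $e^+$ to $e^-$, so $e\notin\partial U$. Suppose that $s\ne0$ and $e+js\in S_{3k/4}$ with $j\ge1$. Translates of $\gamma_e$ then form a directed path in $Q_k$ from $e^+$ to $e^-+js$, so $e$ and $e+js$ are not both in $\partial U$. Only $Ck^{d-1}$ of the families $e+\Z s$ meet the box.

\emph{Step 2: $\partial U$ has at least $ck^{d-1}$ synapses in $S_{k/4}$.} There are linearly independent $s_1,\dots,s_d\in\Z^d$ such that every neuron $i$ has a directed path to each $i+s_j$. Indeed, the finite graph of types is strongly connected, so its directed cycles span its cycle space. Their displacements span $\R^d$, since the network is connected. Take one closed directed walk through all the types, and the walks obtained by attaching one directed cycle to it. Their displacements also span $\R^d$, and we choose the $s_j$ among them.

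Let $e\in\partial U\cap S_\rho$, $\sigma=\sum_js_j$, and $m=\lfloor c_0k\rfloor$. Take $c_0$ small enough that all the paths below stay in $Q_{k/4}$. Let $z=\sum_jm_js_j$ with $0\le m_j\le m$. Since $U$ is closed, $e^++z\in U$ and $e^-+z-m\sigma\notin U$. Fix a directed path of length at most $Cm$ from $e^--m\sigma$ to $e^+$. Each of its $(m+1)^d$ translates by the vectors $z$ meets $\partial U$, and a synapse lies on at most $Cm$ of them.

\emph{Step 3: Conservation of flow.} Let $\phi$ be a function of the position with $0\le\phi\le1$, equal to $1$ on $Q_{k/4}$ and to $0$ outside $Q_{k/2}$. Choose it with first differences $O(k^{-1})$ and second differences $O(k^{-2})$. The flow $g=b-\E b$ has zero divergence, so $g\cdot\nabla(\phi\one_U)=0$. Since $U$ is closed, this reads
\[
\sum_{e\in\partial U}g_e\,\phi(e^+)=-\sum_e\one_U(e^-)\,g_e\,\nabla\phi_e .
\]
By Step 2 and Proposition \ref{prop:mom}, $\sum_{e\in\partial U}\phi(e^+)\,\E b_e\ge ck^{d-1}$. By Markov's inequality, it suffices to show that the maximum over $U$ of the absolute value of the right-hand side has expectation $o(k^{d-1})$.

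Fix a synapse $e$ that starts at position $0$. Put $g(z)=g_{e+z}$ and $\psi(z)=\one_U(e^-+z)\nabla\phi_{e+z}$. For each coordinate vector $\iota$, the neurons $e^-+z$ and $e^-+z+\iota$ are joined by a translate of a fixed undirected path. Step 1 therefore gives
\[
\sum_z|\psi(z+\iota)-\psi(z)|\le Ck^d\,k^{-2}+Ck^{d-1}\,k^{-1}\le Ck^{d-2}.
\]
Let $\ell=\lfloor\sqrt k\rfloor$, and let $g^\ell(z)$ and $\psi^\ell(z)$ denote averages over $Q_\ell(z)$. Then $\sum\psi g=\sum\psi g^\ell+\sum(\psi-\psi^\ell)g$, so
\begin{equation}\label{eq:cuterr}
\Big|\sum_z\psi(z)g(z)\Big|\le\frac Ck\sum_{z\in Q_k}|g^\ell(z)|+C\ell\,k^{d-2}\max_{z\in Q_k}|g(z)| .
\end{equation}
This bound does not depend on $U$. By (R1), the maximum has expectation at most $Ck^{1/4}$. Next, Proposition \ref{prop:conc} applies to $X=(\sum_{z\in Q_\ell}b_{e+z})^{1/2}$, and $\|X\|_2\le C\ell^{d/2}$. Hence $\E|X^2-\E X^2|\le C\ell^{d/2+1/2}$. Since $d\ge2$, this gives $\E|g^\ell|\le C\ell^{-1/2}$. The right-hand side of \eqref{eq:cuterr} thus has expectation at most $Ck^{d-5/4}$. Summing over the types completes the proof.
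\end{proof}

\subsection{Weak Positions Do Not Percolate}

For an arbitrary configuration $v=(v_e)$, with $v_e=(z_e,\beta_e)\in\R^2$, define
\[
\Psi_0(v)=\min\Big\{\min_{\text{central cuts}}\Big(\sum_{e\in\partial U}\beta_e^2\Big)^{1/2},\ \min_{e\in S_k}\max(k-|v_e|,0)\Big\}.
\]
An empty minimum is $+\infty$. Define $\Psi_y$ by translation. It is a $1$-Lipschitz function of the coordinates in $S_k(y)$.

\begin{definition}[Weak Positions and Crossings]
A position $y$ is \emph{weak} for $v$ if $\Psi_y(v)\le1$, and \emph{sound} otherwise. A \emph{$*$-path} is a sequence of positions with steps of length one in the maximum norm. An \emph{$r$-crossing at $y$} is a $*$-path of weak positions from $Q_r(y)$ to the complement of $Q_{2r}(y)$. Unless stated otherwise, $v=V$.
\end{definition}

\begin{proposition}\label{prop:perc}
There are constants $k>\rho$ and $\varepsilon>0$ with the following properties, for all $N\ge10k$.
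\begin{enumerate}
\item If $y$ is sound, then $b_e\ge\varepsilon$ for all $e\in S_\rho(y)$.
\item If $r=1000^mk$, with $m\ge0$ an integer and $10r\le N$, then an $r$-crossing at $y$ has probability at most $C_q\,r^{-q}$ for every $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) This holds for any $k>\rho$, with $\varepsilon$ depending on $k$. Suppose that $0$ is sound. Then there is a constant $C_k$ such that $|\xi_e|\le C_k$ and $\nabla x^*_e=\log b_e-\xi_e\le C_k$ on $S_k$. Let $\lambda=C_k+\log|S_k|$, and let $\nu$ be the number of neurons in $Q_k$.

Suppose that $\nabla x_e^*<-\nu\lambda$ for some $e\in S_\rho$. Then the values of $x^*$ on $Q_k$ have a gap of length greater than $\lambda$ between $x^*_{e^+}$ and $x^*_{e^-}$. Let $U$ be the set of neurons of $Q_k$ below this gap. It is closed, because $\lambda\ge C_k$, and $e\in\partial U$. Each synapse of $\partial U$ has cost at most $\exp(C_k-\lambda)=1/|S_k|$. This contradicts $\Psi_0>1$. So we can take $\varepsilon=\exp(-C_k-\nu\lambda)$.

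(2) For $r\ge k$, the configurations that have an $r$-crossing at $y$ form a nonempty closed set. Membership in this set depends only on the coordinates in $S_{4r}(y)$. Let $H_r(y)$ be the Euclidean distance from $V$ to this set. By Proposition \ref{prop:conc} and (R1),
\begin{equation}\label{eq:H}
\E\min_{z\in Q_{2000r}}H_r(z)\ge\E H_r(0)-C_1r^{1/8},
\end{equation}
where $C_1$ does not depend on $k$. We show by induction that, if $k$ is large, then $\E H_r(0)\ge r^{1/4}$ at all the scales in the statement.

By Propositions \ref{prop:mom} and \ref{prop:cut}, $\Psi_0(V)\ge c\sqrt k$ with probability at least $1/2$. A $k$-crossing at $0$ contains a weak position in $Q_k$, so $H_k(0)\ge\min_{z\in Q_k}\Psi_z(V)-1$. Applying Proposition \ref{prop:conc} and (R1) to the $\Psi_z$ gives $\E H_k(0)\ge c\sqrt k-Ck^{1/8}$. This exceeds $k^{1/4}$ when $k$ is large.

Now let $v$ have a $1000r$-crossing at $0$. For $j=0,\dots,99$, the crossing visits a position $z_j$ at distance $1000r+10rj$ from the origin. It contains an $r$-crossing at each $z_j$, and the sets $S_{4r}(z_j)$ are disjoint. Hence $|V-v|^2\ge\sum_jH_r(z_j)^2$, which yields
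\[
H_{1000r}(0)\ge10\min_{z\in Q_{2000r}}H_r(z).
\]
If $k^{1/8}\ge10C_1$, then \eqref{eq:H} gives $\E H_{1000r}(0)\ge9r^{1/4}\ge(1000r)^{1/4}$. This completes the induction.

An $r$-crossing at $y$ means that $H_r(y)=0$, which is a deviation of at least $r^{1/4}$ from the mean. Proposition \ref{prop:conc} bounds its probability by $C_qr^{-q}$.
\end{proof}

\subsection{Rerouting}

From now on $k$ and $\varepsilon$ are fixed. A synapse is \emph{strong} if $b_e\ge\varepsilon$. Let $\one_e$ be the unit flow on $e$.

\begin{proposition}\label{prop:route}
For each synapse $e$ there are a random integer $X_e\ge1$ and random flows $J^e$ and $T^e$ such that
\[
Y\one_e=J^e+YT^e,\qquad\|X_e\|_q\le C_q\quad\text{for all }q<\infty .
\]
Both flows have entries bounded by $2$ and are supported within distance $X_e$ of $e^-$. The flow $T^e$ uses only strong synapses.
\end{proposition}

\begin{proof}
Let $y$ be the position of $e^-$. Let $r$ be the smallest scale in Proposition \ref{prop:perc}(2) for which there is no $r$-crossing at $y$, and put $X_e=3r$. If there is no such scale, put $X_e=N$, $J^e=Y\one_e$, and $T^e=0$. Then $\PP(X_e>R)\le C_qR^{-q}$ for all $R\ge1$ and all $q$.

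Suppose that $r$ exists. We can work in $\Z^d$, since $10r\le N$. Let $W$ consist of $y$ and the positions reached from $y$ by $*$-paths that are weak after their starting point. Then $W\subset Q_{2r}(y)$. Its exterior boundary $\partial W$, as defined in (T3), consists of sound positions and is connected.

Let $\Omega\subset Q_{2r}(y)$ be the set of neurons whose position cannot be joined to infinity by a nearest-neighbor path avoiding $W$. Call a neuron an \emph{exit} if it lies outside $\Omega$ and shares a synapse with a neuron of $\Omega$. A shortest nearest-neighbor path between the ends of that synapse meets $\partial W$. So every exit is within distance $\rho_0$ of $\partial W$. By Proposition \ref{prop:perc}(1) and the choice of $\rho$, any two exits are joined by an undirected path of strong synapses in $Q_{3r}(y)$.

For $i\in\Omega$, let $v^i$ vanish outside $\Omega$ and solve $\dv(b\nabla v^i)=\one_i$ in $\Omega$. The maximum principle gives $v^i\ge0$. Hence $\dv(b\nabla v^i)=\one_i-\nu_i$, where $\nu_i$ is a probability measure on the exits. If $i$ is an exit, put $v^i=0$ and $\nu_i=\one_i$. This covers both ends of $e$.

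Let $J^e=b\nabla(v^{e^+}-v^{e^-})$. Its entries are bounded by $2$, and $\dv(\one_e-J^e)=\nu_{e^+}-\nu_{e^-}$. This is also the divergence of a convex combination $T^e$ of unit flows along simple strong paths between exits. Since $YJ^e=J^e$ and $Y\theta$ depends only on $\dv\theta$, the identity follows.
\end{proof}

\section{Network Balance: The Size of the Gains}\label{sec:gains}

\subsection{Upper Bounds}

\begin{theorem}[Fluctuations of the Balanced State]\label{thm:static}
Let $d\ge2$. Uniformly in $N<\infty$ and in the deterministic flow $\theta$ supported in $S_r$,
\[
\theta\cdot\nabla x^*-\E\,\theta\cdot\nabla x^*\prec|\theta| .
\]
\end{theorem}

\begin{proof}
By (T2) and \eqref{eq:der}, it suffices to prove that $|h'Y\theta|\prec|\theta|$. Let $X=\max_{e\in S_r}X_e$, which is $\prec1$. Put $J=\sum_e\theta_eJ^e$ and $T=\sum_e\theta_eT^e$, so that $Y\theta=J+YT$. Both flows are supported in $S_{r+X}$.

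The matrices $(J^e_{e'})$ and $(T^e_{e'})$, with $e\in S_r$, have bounded entries and at most $CX^d$ non-zero entries in each row and column. Hence $|J|+|T|\le CX^d|\theta|$. Since $T$ uses only strong synapses, $|T/\sqrt b|\le\varepsilon^{-1/2}|T|$. Therefore
\[
|h'Y\theta|\le CX^d\Big(\max_{S_{r+X}}h'+\Gamma_{r+X}\Big)|\theta| .
\]
Proposition \ref{prop:conc}, (R1), and (R2) complete the proof.
\end{proof}

Let $\bar x_r(y)$ be the average of $x^*$ over the neurons of $Q_r(y)$. It has mean zero, and it vanishes when the box covers the torus.

\begin{proposition}\label{prop:block}
For $d\ge2$,
\begin{equation}\label{eq:block}
\max_{i\in Q_r}|x_i^*-\bar x_r(0)|\prec1,\qquad \bar x_r(y)-\bar x_r(y')\prec r^{-d/2}\quad\text{if }|y-y'|_\infty\le\rho_0 .
\end{equation}
For $d\ge3$, we also have $\|x_i^*\|_q\le C_q$ and $\bar x_r(y)\prec r^{1-d/2}$.
\end{proposition}

\begin{proof}
We may assume that $r\le N$. Join each $i\in Q_r(y)$ to $i+y'-y$ by a path of bounded length, and average the corresponding unit flows. This writes $\bar x_r(y')-\bar x_r(y)$ as $\theta\cdot\nabla x^*$ with $|\theta|\le Cr^{-d/2}$. Theorem \ref{thm:static} gives the second bound in \eqref{eq:block}.

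Next consider a function on the neurons that has zero sum, is bounded by $Cr^{-d}$, and is supported in a box of radius $Cr$. It is the divergence of a flow that is bounded by $Cr^{1-d}$ and supported in a comparable box. To see this, move the mass to the neurons of one type, and then equalize it along the lines parallel to each axis in turn, replacing unit steps by fixed paths of synapses. Theorem \ref{thm:static} therefore gives
\[
\bar x_r(y)-\bar x_{r'}(y')\prec r^{1-d/2}\qquad\text{for } r\le r'\le2r,\quad|y-y'|_\infty\le r .
\]
The same theorem and Proposition \ref{prop:mom} give $\|\nabla x^*_e\|_q\le C_q$. Hence $\|x_i^*-\bar x_1(y)\|_q\le C_q$ when $i$ has position $y$. Summing over dyadic scales, and using (R1), gives the first bound in \eqref{eq:block}. For $d\ge3$ the sum over all dyadic scales converges, which gives the last two bounds.
\end{proof}

\subsection{Lower Bounds}

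The lower bounds use a shift argument in the style of Mermin and Wagner \cite{MW}.

\begin{proposition}\label{prop:lower}
Let $I$ be an interval of length $\lambda$. If $d=2$ and $i,j$ are at distance $r\ge2$, then $\PP(x_i^*-x_j^*\in I)\le C\lambda/\sqrt{\log r}$. If $d\ge3$ and $N\ge10r$, then $\PP(\bar x_r(0)\in I)\le C\lambda\,r^{d/2-1}$.
\end{proposition}

\begin{proof}
Let $m$ and $\phi$ be deterministic functions on the neurons, with $\sum_im_i=0$ and $m\cdot\phi\ge1$. Replacing $\xi$ by $\xi+\lambda\nabla\phi$ changes $x^*$ into $x^*-\lambda\phi$, up to a constant. It thus lowers $m\cdot x^*$ by at least $\lambda$. By (T4), for every $s$,
\[
\PP(m\cdot x^*\le s+\lambda)-\PP(m\cdot x^*\le s)\le C\lambda\,|\nabla\phi| .
\]
For $d=2$, place $i$ at the origin. Take $m=\one_i-\one_j$, and let $\phi(z)$ be the positive part of $1-\log(1+|z|_\infty)/\log(1+r)$. Then $|\nabla\phi|^2\le C/\log r$.

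For $d\ge3$, let $m$ be the uniform distribution on $Q_r$ minus the uniform distribution on the torus. Let $\phi$ decrease linearly from $2$ on $Q_r$ to $0$ outside $Q_{2r}$. Then $|\nabla\phi|^2\le Cr^{d-2}$.
\end{proof}

\section{Convergence of Stochastic Balancing: The Weights}\label{sec:weights}

In this section and the next, $\prec$ refers to the time $t\ge1$. Let $u(t)=x(t)-x^*$, so that $f=b\exp\nabla u$. Balancing neuron $i$ lowers the total cost by $(\sqrt{A_i}-\sqrt{B_i})^2$. It moves the vector $(\sqrt{f_e})_e$ by a Euclidean distance of at most
\begin{equation}\label{eq:move}
\big|\sqrt{A_i}-(A_iB_i)^{1/4}\big|+\big|\sqrt{B_i}-(A_iB_i)^{1/4}\big|=\big|\sqrt{A_i}-\sqrt{B_i}\big| .
\end{equation}

\begin{proposition}[Locality]\label{prop:local}
Stochastic balancing is well defined for $N=\infty$. For fixed $i$ and $t$, almost surely $x_i(t)$ has the same value for all large $N\le\infty$. Uniformly in $N\le\infty$, we have $\|f_e(t)\|_q\le C_q\,t^d$ and $x_i(t)\prec1$.
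\end{proposition}

\begin{proof}
A \emph{chain} is a sequence of rings at decreasing times in $[0,t]$, located at successively adjacent neurons. The expected number of chains of length $m$ from a given neuron is at most $(Ct)^m/m!$. Place $i$, or $e^-$, at the origin. All the chains from $i$, or from the ends of $e$, then stay in a box $Q_R$ together with their neighbors. Here $R$ depends only on the clocks, and $\|R\|_q\le C_q\,t$. These chains determine $x_i(t)$ and $f_e(t)$, which proves the first two claims.

Deleting the rings outside $Q_R$ does not change $f_e(t)$. In the modified process, the total cost of the synapses that touch $Q_R$ cannot increase. So $f_e(t)$ is at most their initial total cost, which gives the bound on $f_e(t)$.

For finite $N$, balancing $i$ replaces $u_i$ by
\[
\frac12\log\frac{\sum_{e^-=i}b_e\exp(u_{e^+})}{\sum_{e^+=i}b_e\exp(-u_{e^-})}.
\]
Since $\dv b=0$, this lies between the extreme values of $u$ at the neighbors of $i$. By induction along chains, $u_i(t)$ lies between the extreme values of $-x^*$ on $Q_R$. Thus $|x_i(t)|\le\max_{j\in Q_R}|x_j^*-x_i^*|$, which is $\prec1$ by \eqref{eq:block} and (R2). Fatou's lemma gives the case $N=\infty$.
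\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
\emph{Finite networks.} Define the excess cost and its rate of decrease by
\[
\cR(t)=\av{f(t)-b},\qquad D(t)=\av{(\sqrt A-\sqrt B)^2}=-\cR'(t).
\]
We have $\av{b\nabla u}=0$. The inequalities $(\exp(s/2)-1)^2\le\exp s-1-s$ and $\exp s-1\le s\exp s$ then give
\begin{equation}\label{eq:R}
\av{(\sqrt f-\sqrt b)^2}\le\cR\le\av{f\nabla u}=\av{(A-B)u}.
\end{equation}
Take $r=\lceil t\rceil^{2d+20}$, and regard $\bar x_r$ as a function on the neurons. The right-hand side of \eqref{eq:R} equals $\av{(A-B)(u+\bar x_r)}-\av{f\nabla\bar x_r}$. By \eqref{eq:block} and Proposition \ref{prop:local}, the second term is $O(t^{-10})$ and $u+\bar x_r\prec1$. Also $\av{|A-B|}\le C\sqrt D$, because $\av f\le C$. Rule (R3) yields
\[
\cR(t)\le Ct^\delta\sqrt{D(t)}+C_2t^{-10}.
\]
Recall that $\cR$ is nonincreasing. Either $\cR(2t)\le2C_2t^{-10}$, or $(1/\cR)'=D/\cR^2\ge ct^{-2\delta}$ on $[t,2t]$. After renaming $\delta$, both cases give
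\begin{equation}\label{eq:rate}
\int_t^\infty D=\cR(t)\le C_\delta\,t^{-1+\delta}.
\end{equation}

\emph{The infinite network.} By \eqref{eq:R}, \eqref{eq:rate}, locality, and Fatou's lemma, $\sqrt{f_e(t)}$ is Cauchy in $L^2$ for $N=\infty$. Call its limit $\sqrt{b_e}$. Since \eqref{eq:rate} is uniform in $N$, the balanced costs of the finite networks converge to $b_e$ in probability. Hence $b$ depends only on the initial weights, and $\dv b=0$.

The variables $\nabla x_e^*$ have moments bounded uniformly in $N$. So $b_e>0$, and all the differences $x_i^*-x_j^*$ converge in probability as $N\to\infty$. Thus $b$ is a rescaling of the initial costs. If $d\ge3$, then $\bar x_r$ is small for large $r$, uniformly in $N$. So $x_i^*$ itself converges, to a stationary function of the initial weights.

The bounds of Propositions \ref{prop:mom}, \ref{prop:block}, and \ref{prop:lower} pass to the limit. By uniform integrability, so do the identity $\cR(s)-\cR(t)=\int_s^tD$, the bound \eqref{eq:rate}, and the first inequality in \eqref{eq:R}. When $d\ge3$, all of \eqref{eq:R} passes to the limit.

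\emph{Almost sure convergence.} Let $t_m=m^{3/2}$. Then $\sum_m\cR(t_m)<\infty$, so $f_e(t_m)\to b_e$ almost surely. The total variation of $\sqrt{f_e}$ on $[t_m,t_{m+1}]$ is a sum of jumps bounded by \eqref{eq:move}. Splitting this sum into its compensator and a martingale bounds its second moment by $C(1+t_{m+1}-t_m)\int_{t_m}^{t_{m+1}}D$. The sum of these bounds is at most $C\int_1^\infty t^{1/3}D\,dt$, which is finite by \eqref{eq:rate}. So the variations tend to zero almost surely.
\end{proof}

\section{Convergence of Stochastic Balancing: The Gains}

Since $p\log M_{ij}=x_i^*-x_j^*$, the statements about $M_{ij}$ in Theorem \ref{thm:main} follow from Propositions \ref{prop:block} and \ref{prop:lower}. It remains to study the individual gains for $N=\infty$.

\subsection{Two Dimensions}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Suppose that $\PP(|x_i(t)|\le\lambda)\ge\alpha>0$ along a sequence of times tending to infinity. Choose $\lceil2/\alpha\rceil$ translates $j$ of $i$ at mutual distances at least $r$. The probabilities of the events $\{|x_j(t)|\le\lambda\}$ add up to at least $2$. By Bonferroni's inequality, the probabilities of their pairwise intersections add up to at least $1$. But each of these has upper limit at most
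\[
\PP(|x_j^*-x_{j'}^*|\le2\lambda)\le C\lambda/\sqrt{\log r}.
\]
This is a contradiction when $r$ is large.
\end{proof}

\subsection{Three or More Dimensions}

We know that $\nabla u(t)\to0$. We must still rule out a slow drift of $u$, shared by larger and larger regions. The linearized process conserves the mean of $u$, weighted by the balanced incoming cost $\pi_i=\sum_{e^+=i}b_e$. The true process departs from it most at neurons whose current costs are far below $\pi_i$. We therefore use the adaptive weight
\[
\mu_i(t)=\min\{\pi_i,\,4A_i(t),\,4B_i(t)\}.
\]
Let $\Delta_jF$ be the change in $F$ caused by balancing $j$, and let $\mathcal GF=\sum_j\Delta_jF$ be the generator of the process.

\begin{proposition}[Approximate Conservation]\label{prop:cons}
Let $d\ge3$ and $N=\infty$. The function
\[
\epsilon(t)=\Big\langle\big|\mathcal G(\mu u)-\tfrac12(B-A)\big|+\big|\mathcal G(\mu u^2)-(B-A)u\big|+\sum_j\big(\Delta_j(\mu u)\big)^2\Big\rangle
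\]
is integrable on $[1,\infty)$. The same holds if a constant is subtracted from $u$.
\end{proposition}

\begin{proof}
Fix a neuron $i$ and drop its index. Let $j$ range over $i$ and its neighbors, which are the only neurons that affect $\mu$ or $u$. Put $\alpha=\sqrt A$, $\beta=\sqrt B$, $\gamma=\sqrt\pi$, and
\[
\eta=|\alpha-\gamma|+|\beta-\gamma|,\qquad\kappa=\max_j\big|\sqrt{A_j}-\sqrt{B_j}\big|,\qquad\hat u=1+\max_j|u_j| .
\]
Then $\av{\eta^2}\le C\cR$ by \eqref{eq:R}, and $\av{\kappa^2}\le CD$. Also $\hat u\prec1$, by Propositions \ref{prop:block} and \ref{prop:local}. After any one update, $|u|\le\hat u$ still holds.

By \eqref{eq:move}, an update changes each of $\alpha$ and $\beta$ by at most $\kappa$. Since $\sqrt\mu=\min(\gamma,2\alpha,2\beta)$, this gives $|\Delta_j\mu|\le4\gamma\kappa$. Moreover, $\Delta_j\mu=0$ unless $\min(\alpha,\beta)<\gamma/2+\kappa$, and in that case $\gamma\le2(\eta+\kappa)$. Hence
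\begin{equation}\label{eq:dmu}
|\Delta_j\mu|\le\min\{4\gamma\kappa,\ 8\kappa(\eta+\kappa)\}.
\end{equation}

Balancing $i$ adds $\zeta=\log(\beta/\alpha)=(\beta-\alpha)/\omega$ to $u$, for some $\omega$ between $\alpha$ and $\beta$. We claim that
\begin{equation}\label{eq:step}
\mu\zeta^2\le4\kappa^2,\qquad|2\mu\zeta-(B-A)|=|\beta-\alpha|\,\big|2\mu/\omega-\alpha-\beta\big|\le C\kappa\eta .
\end{equation}
The first bound follows from $\sqrt\mu\le2\omega$. For the second, suppose first that $\eta\le\gamma/2$. Then $\mu=\gamma^2$ and $|\omega-\gamma|\le\eta$, so both $2\mu/\omega$ and $\alpha+\beta$ are within $4\eta$ of $2\gamma$. If instead $\eta>\gamma/2$, then $2\mu/\omega\le4\gamma\le8\eta$ and $\alpha+\beta\le5\eta$.

Now expand the jumps of $\mu u$ and $\mu u^2$, and use \eqref{eq:dmu} and \eqref{eq:step}. Together with (R3), this gives
\[
\epsilon(t)\le C\av{\hat u^2(1+\pi)\,\kappa(\eta+\kappa)}\le Ct^\delta\big(\sqrt{D\cR}+D\big)+Ct^{-10}.
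\]
By the Cauchy--Schwarz inequality and \eqref{eq:rate}, $\int_T^{2T}\sqrt{D\cR}\le\sqrt T\,\cR(T)\le CT^{-1/2+\delta}$. Summing over dyadic $T$ completes the proof. Subtracting a constant from $u$ does not affect the argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Since $\av{B-A}=0$, Proposition \ref{prop:cons} shows that $\av{\mu u}$ converges as $t\to\infty$. By part (a), $\mu_i\to\pi_i$ almost surely and in $L^1$. After subtracting a deterministic constant $c_*$ from $u$, we may therefore assume that $\av{\mu u}\to0$.

By \eqref{eq:R}, $\frac d{dt}\av{\mu u^2}\le-\cR+\epsilon$. Since $\av{\mu u^2}\ge0$, we obtain a small but essential improvement on \eqref{eq:rate}:
\begin{equation}\label{eq:int}
\int_1^\infty\cR(t)\,dt<\infty .
\end{equation}

Fix $1\le T\le t$, and let $\phi_i=\tanh u_i(t)$. We have $|\nabla\phi|\le\min(2,|\nabla u(t)|)$, and therefore $\sqrt b\,|\nabla\phi|\le C|\sqrt{f(t)}-\sqrt b|$. Also $|f-b|\le2\sqrt b\,|\sqrt f-\sqrt b|+(\sqrt f-\sqrt b)^2$. For $s\le t$, it follows that
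\[
\big|\av{\phi\,(A-B)(s)}\big|=\big|\av{(f(s)-b)\nabla\phi}\big|\le C\sqrt{\cR(s)\cR(t)}+C\cR(s)\le C\cR(s).
\]
The increment of $\mu_iu_i$ between $T$ and $t$ is the integral of $\mathcal G(\mu_iu_i)$, plus a martingale increment whose second moment is at most $\int_T^\infty\epsilon$. Multiply this identity by $\phi_i$, take expectations, and use $|\phi_i|\le1$:
\begin{equation}\label{eq:last}
\av{(\mu u\tanh u)(t)}\le\av{\phi\,(\mu u)(T)}+C\int_T^\infty(\cR+\epsilon)+C\Big(\int_T^\infty\epsilon\Big)^{1/2}.
\end{equation}

Let $t\to\infty$ with $T$ fixed. By part (a), $\phi_i-\phi_j\to0$ in $L^2$ for all $i$ and $j$. So any weak $L^2$ limit point of $\phi_i$ is the same for all $i$, and is invariant under translations. The weights and clocks are independent and identically distributed over the positions. By ergodicity, such a limit point is a constant in $[-1,1]$. Hence the upper limit of $\av{\phi\,(\mu u)(T)}$ is at most $|\av{(\mu u)(T)}|$.

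Now let $T\to\infty$ in \eqref{eq:last} and use \eqref{eq:int}. This gives $\av{\mu u\tanh u}\to0$. Since $\mu_i\to\pi_i>0$, we conclude that $u_i(t)\to0$ in probability. That is,
\[
\Lambda_i(t)\to\Lambda_i=\exp\big((x_i^*+c_*)/p\big).
\]
This limit does not depend on the clocks. The moment bound and the upper bound on the variance follow from Proposition \ref{prop:block}. The lower bound on the variance follows from Proposition \ref{prop:lower}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Theory}
In a finite network, the weights converge together with the gains. In an infinite network these are different properties, and they separate in dimension two. The arbitrarily small losses $\delta$ do not affect this dichotomy, but we have not removed them. In particular, we do not prove a logarithmic upper bound on the variance for $d=2$, a Gaussian free field scaling limit, or the optimality of the rate in Theorem \ref{thm:main}(a).

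\subsection{Algorithms}
Theorem \ref{thm:main}(a) applies to balancing at initialization. It shows that the number of updates per neuron needed for a given mean square accuracy does not grow with the size of the lattice. By the proof of Proposition \ref{prop:local}, a finite network with clamped input and output units agrees with the infinite one up to time $t$, with high probability, at any given neuron much farther than $t$ from those units. We make no claim near the clamped units, or for trained weights, which are not independent.

Some assumption on the weights is needed. With one type of neuron, start from weights equal to one and rescale them by a triangular wave $x$ of slope one and period $N$. The result is balanced except near two hyperplanes. By locality, a fixed fraction of its weights stay far from the balanced state for a time of order $N$.

\subsection{Biology and Neuromorphic Hardware}
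Within this model, a three-dimensional tissue can be balanced with typical gains that do not grow with its size. A locally wired planar chip cannot, and stacking a fixed number of layers does not change this, although the divergence is slow. Likewise, a deep locally connected network is on the ordered side if its layers are sheets, and on the disordered side if they are lines.

\section{Conclusion}
For periodic lattice networks with admissible independent weights, local balancing leads to a well-defined balanced state in every dimension $d\ge2$, at a rate that is uniform in the size of the network. The gains of the infinite network converge if and only if $d\ge3$. This threshold is the same for feedforward and recurrent architectures, for every $L_p$ cost, and for every strength of the disorder.

\section*{Appendix: Standard Results Used}

Let $Z$ be a finite-dimensional standard Gaussian vector. Let $F$ be a locally Lipschitz, square integrable function of $Z$, with gradient $\partial F$. Write $\Ent X=\E X\log X-\E X\log\E X$.

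\smallskip\noindent
(T1) \emph{Logarithmic Sobolev inequality} \cite{Gross}: $\Ent(F^2)\le2\,\E|\partial F|^2$.

\smallskip\noindent
(T2) \emph{Poincar\'e inequality in $L^q$} \cite{Pis}: $\|F-\E F\|_q\le C\sqrt q\,\big\||\partial F|\big\|_q$ for $q\ge2$, where $C$ is an absolute constant.

\smallskip\noindent
(T3) \emph{Connectivity of boundaries} \cite[Lemma 2.23]{Kes}, \cite{Tim}. Let $d\ge2$, and let $W\subset\Z^d$ be finite and connected by $*$-paths. Let $\partial W$ be the set of points that are at distance one from $W$ in the maximum norm and can be joined to infinity by a nearest-neighbor path avoiding $W$. Then $\partial W$ is connected by nearest-neighbor paths.

\smallskip\noindent
(T4) \emph{Shifts.} Let $\xi$ have finitely many independent coordinates, each with Fisher information at most $I_0$. Then, for a fixed vector $g$, the laws of $\xi$ and $\xi+g$ are at total variation distance at most $\sqrt{I_0}\,|g|/2$. Indeed, for each marginal density $\varrho$, we have $\int(\sqrt{\varrho(s-g_e)}-\sqrt{\varrho(s)})^2ds\le I_0g_e^2/4$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance.

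\end{document}
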